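# The Pardalos–Vavasis Construction Is Nearly Optimal for Totally Unimodular 0–1 Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pardalos and Vavasis proved that concave quadratic programming with one negative eigenvalue is NP-hard by building a program with $2^n$ minima and order $n^2$ variables. Their program can be written over a totally unimodular 0–1 polytope. We show that every program of this kind with $2^n$ strict local minima needs $\Omega(n^2/\log^3 n)$ variables, even if a fixed number of arbitrary linear constraints is added. Such programs with $m$ variables can be solved in time $2^{O(\sqrt m\log^{3/2}m)}$ times a polynomial, while the exponential time hypothesis excludes $2^{o(\sqrt m)}$. The main step is a bound on the number of vertices of a projection to fixed dimension. For the $N\times N$ assignment polytope this bound is $2^{O(\sqrt N\log^{3/2}N)}$, improving $2^{O(N)}$ for projections to the plane.

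**Key words.** Concave minimization, total unimodularity, shadows of polytopes, parametric assignment.

## 1. Introduction

The simplest concave quadratic program is

$$\min\ z(\mathbf x)-w(\mathbf x)^2 \tag{1}$$

over a polyhedron, where $w$ and $z$ are affine functions. Pardalos and Vavasis [14] named this problem QP1NE and proved it NP-hard. Hardness was later proved for products of two linear functions [12] and, when positive eigenvalues are also allowed, for one negative direction over a simplex [18]. The construction of [14] places $2^n$ feasible points on the parabola $z=w^2$, using one auxiliary variable for each pair of the $n$ bits. We ask whether so many variables are necessary.

For arbitrary polytopes they are not, since repeated folding needs only $O(n)$ variables [3], [4]. The polytope of [14], however, is combinatorial. As we recall in Section 4, it can be replaced by a polytope

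$$P=\{\mathbf x\in\mathbb R^m: A\mathbf x=\mathbf b,\ \mathbf 0\le\mathbf x\le\mathbf u\} \tag{2}$$

with $A$ totally unimodular, $\mathbf b$ integral and all $u_i=1$. We call (2) *unimodular* if $A$ is totally unimodular and $\mathbf b,\mathbf u$ are integral. Flow, assignment and minimum cut problems have this form.

In this paper we prove that, for unimodular polytopes with polynomially bounded $\mathbf u$, the size of the construction is optimal up to a factor $O(\log^3 n)$. The reason is that every projection of such a polytope to fixed dimension has only $2^{O(\sqrt m\log^{3/2}m)}$ vertices. This also gives a subexponential algorithm for QP1NE on these polytopes.

Vertices of planar projections correspond to breakpoints in parametric linear programming. Carstensen [5] gave parametric network and 0–1 problems with $2^{\Omega(\sqrt m)}$ breakpoints. For shortest paths on $N$ nodes, Gusfield [8] proved the upper bound $N^{O(\log N)}$. For the $N\times N$ assignment polytope, the best bounds known to us are $2^{\Omega(\log^2N)}$ and $2^{O(N)}$. Hrubeš and Yehudayoff [10] posed the gap as an open problem, and observed that a subexponential upper bound would follow from the $\tau$-conjecture for Newton polygons. We obtain such a bound unconditionally.

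Our proof borrows two ideas. Fenner, Gurjar and Thierauf [6] study short cycles in a union of optimal matchings by perturbing the average of these matchings, and Gurjar, Thierauf and Vishnoi [7] extend this to totally unimodular matrices through Seymour's theorem. We combine their averaging argument with the greedy spanner of Althöfer et al. [1].

## 2. Main Estimate

In this section we bound the number of vertices of a projection in terms of two parameters, $L$ and $D$, which will be balanced in the next section. Here $A$ is any rational matrix. We assume only that $\mathbf u$ and the vertices of $P$ are integral.

A *circuit* is a nonzero vector of $\ker A$ with minimal support, scaled to have coprime integer entries. Every edge of $P$ is parallel to a circuit. Let $K>m$ be an integer that bounds every $u_i$ and the absolute value of every entry of every circuit.

Fix an integer $L\ge1$, and call a circuit *short* if its support has at most $L$ elements. Up to sign there are fewer than $K^L$ short circuits. The *nullity* of a set of columns is the dimension of the space of kernel vectors supported in it. Let $D$ be the largest nullity of a set of columns that supports no short circuit.

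Let $\pi:\mathbb R^m\to\mathbb R^r$ be linear, and let $Q=\pi(P)$. After dropping redundant coordinates we may assume that $\dim Q=r$ and $1\le r\le m$. A *form* is a linear combination of the coordinates of $\pi$. For each vertex of $Q$ we choose a vertex of $P$ that maps to it, called its *representative*.

We will use the following fact three times. A finite set of vectors contains a basis of its span in which every member of the set has all coordinates in $[-1,1]$. Indeed, by Cramer's rule a basis of maximum absolute determinant has this property. We call it a *maximal basis*.

The estimate is Theorem 1, and it rests on four lemmas. The first is a weak version of a lemma of Goemans; see [15]. A *dyadic interval* is an interval $[2^k,2^{k+1})$ with $k\in\mathbb Z$.

LEMMA 1. *Let $\Phi$ be a linear function on $\mathbb R^d$, and let $H\ge\max(d,2)$ be an integer. The numbers $|\Phi(\mathbf v)|$, for integer $\mathbf v$ with $\|\mathbf v\|_\infty\le H$, meet fewer than $16H^2$ dyadic intervals.*

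*Proof.* Otherwise, by taking every second interval and changing signs, we find $t=8H^2$ such vectors whose values are positive, each more than twice the preceding one. Their $2^t$ subset sums are distinct integer vectors with entries in $[-tH,tH]$. Hence $2^{8H^2}\le(16H^3+1)^H$, which is false for $H\ge2$. □

Next we sort the representatives into classes whose supporting forms nearly agree on all short circuits. Put

$$\epsilon=\frac1{16rK^4},\qquad B=16K^5 .$$

LEMMA 2. *Each representative $\mathbf x$ can be given a form $c_{\mathbf x}$, minimized over $P$ exactly at the points with image $\pi\mathbf x$, so that the following holds. The representatives fall into $K^{O(rL+r^2)}$ classes, and*

$$|c_{\mathbf x}(\mathbf g)-c_{\mathbf y}(\mathbf g)|\le\epsilon\,|c_{\mathbf x}(\mathbf g)| \tag{3}$$

*for all $\mathbf x,\mathbf y$ in the same class and all short circuits $\mathbf g$.*

*Proof.* A facet of $Q$ is the image of a face of $P$, so its directions are spanned by the images of $r-1$ circuits $\mathbf h_1,\dots,\mathbf h_{r-1}$. An inner normal of the facet is therefore given by the form

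$$\mathbf v\mapsto\pm\det(\pi\mathbf h_1,\dots,\pi\mathbf h_{r-1},\pi\mathbf v).$$

Let $c_{\mathbf x}$ be the sum of $r$ linearly independent forms of this kind, belonging to facets through $\pi\mathbf x$. It has the required minimizers.

The determinant is multilinear, so it defines a linear function $\Phi$ on $(\mathbb R^m)^{\otimes r}$. For every $\mathbf x$ and every circuit $\mathbf g$, the number $c_{\mathbf x}(\mathbf g)$ is the value of $\Phi$ at an integer tensor with entries bounded by $H=rK^r$. By Lemma 1, all the nonzero numbers $|c_{\mathbf x}(\mathbf g)|$ lie in fewer than $16H^2$ dyadic intervals. Divide each of these intervals into $r/\epsilon$ equal parts.

For each $\mathbf x$ we record the following:

1. At most $r$ short circuits whose images span the images of all short circuits on which $c_{\mathbf x}$ vanishes.
2. At most $r$ short circuits $\mathbf g_i$ that give a maximal basis of the vectors $\pi\mathbf g/|c_{\mathbf x}(\mathbf g)|$, where $\mathbf g$ runs over the other short circuits.
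3. The sign of each $c_{\mathbf x}(\mathbf g_i)$, and the part containing its absolute value.

There are at most $K^{2rL}(32H^2r/\epsilon)^r=K^{O(rL+r^2)}$ records. A class consists of the representatives with a given record.

Let $\mathbf x,\mathbf y$ be in the same class. If $c_{\mathbf x}(\mathbf g)=0$, then $c_{\mathbf y}(\mathbf g)=0$ by item 1. By item 3, inequality (3) holds for each $\mathbf g_i$ with $\epsilon/r$ in place of $\epsilon$. Item 2 then gives (3) for the remaining short circuits. □

For a nonempty set $I$ of representatives, let $E(I)$ be the set of coordinates that are not constant on $I$. For a form $f$, define

$$W_I(f)=\max_{\mathbf x,\mathbf y\in I}f(\mathbf y-\mathbf x),\qquad \gamma(I)=\max_{\mathbf x,\mathbf y\in I}c_{\mathbf x}(\mathbf y-\mathbf x).$$

The width $W_I$ is a seminorm, and $\gamma(I)>0$ when $|I|\ge2$.

LEMMA 3. *If $\mathbf x\in I$ and $\mathbf v\in\ker A$ is supported in $E(I)$, then $|c_{\mathbf x}(\mathbf v)|\le K\|\mathbf v\|_\infty\,\gamma(I)$.*

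*Proof.* For each $e\in E(I)$ choose a point of $I$ that differs from $\mathbf x$ in coordinate $e$. Let $\bar{\mathbf x}$ be the average of these points and $\mathbf x$. We have averaged at most $K$ integer points, so $1/K\le\bar x_e\le u_e-1/K$ for $e\in E(I)$. Hence, for $\mathbf v\ne\mathbf 0$, both points $\bar{\mathbf x}\pm\mathbf v/(K\|\mathbf v\|_\infty)$ lie in $P$. At both of them $c_{\mathbf x}$ is at least $c_{\mathbf x}(\mathbf x)$, whereas $c_{\mathbf x}(\bar{\mathbf x})\le c_{\mathbf x}(\mathbf x)+\gamma(I)$. □

LEMMA 4. *Every $I$ has a subset $I'$ with $|I'|\ge|I|/(rB)^r$ such that $W_{I'}(f)\le W_I(f)/B$ for every form $f$.*

*Proof.* Take a maximal basis of the differences $\pi\mathbf y-\pi\mathbf x$ with $\mathbf x,\mathbf y\in I$. In the resulting coordinates on its affine hull, $\pi(I)$ lies in a cube of side one. Divide it into cubes of side $1/(rB)$, and let $I'$ correspond to the one containing the most points. A difference of two of these points is a combination of at most $r$ basis vectors, with coefficients of absolute value at most $1/(rB)$. Each basis vector contributes at most $W_I(f)/(rB)$ to $|f|$. □

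THEOREM 1. *The polytope $Q$ has at most $K^{O(rL+r^2(D+1))}$ vertices, where the implied constant is absolute.*

*Proof.* Let $X$ be a class of Lemma 2, and let $t=(r+1)(D+1)$. It suffices to prove that $|X|\le(rB)^{rt}$. Suppose not. Then Lemma 4 gives sets

$$I_0\subseteq I_1\subseteq\dots\subseteq I_t=X,\qquad |I_0|\ge2,\qquad W_{j-1}\le W_j/B, \tag{4}$$

where $W_j=W_{I_j}$. The numbers $\gamma_j=\gamma(I_j)$ are positive and nondecreasing. We will show that the widths cannot keep shrinking in this way unless a certain nullity changes more than $D$ times.

Scan the columns of $E(I_0)$, then the remaining columns of $E(I_1)$, and so on. Keep a column unless, together with the columns already kept, it supports a short circuit. Let $F_j$ be the set of kept columns in $E(I_j)$, and let $Z_j$ be the space of kernel vectors supported in $F_j$. These spaces are nested and have dimension at most $D$. Hence $r+2$ consecutive ones are equal to the same space $Z$. Let $J$ be the set of their indices.

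We measure forms in two ways. First, let

$$|f|_Z=\max\{f(\mathbf v):\mathbf v\in Z,\ \|\mathbf v\|_2\le1\}.$$

Second, let $\mathcal C$ be the span of the differences $c_{\mathbf x}-c_{\mathbf y}$ with $\mathbf x,\mathbf y\in X$, and take a maximal basis of these differences. If $f\in\mathcal C$ has coordinate vector $\mathbf a$ in this basis, put $\|f\|=2\epsilon\sqrt r\,\|\mathbf a\|_2$. This is a Euclidean norm on $\mathcal C$.

Let $\mathbf x,\mathbf y\in X$, and let $\mathbf g$ be a short circuit. By (3), each basis form has absolute value at most $2\epsilon|c_{\mathbf x}(\mathbf g)|$ at $\mathbf g$. Therefore

$$|f(\mathbf g)|\le\|f\|\,|c_{\mathbf x}(\mathbf g)|\quad(f\in\mathcal C),\qquad \|c_{\mathbf x}-c_{\mathbf y}\|\le2r\epsilon. \tag{5}$$

We claim that

$$W_j(f)\le K^4\bigl(|f|_Z+\gamma_j\|f\|\bigr)\qquad(j\in J,\ f\in\mathcal C). \tag{6}$$

Let $\mathbf v=\mathbf y-\mathbf x$ with $\mathbf x,\mathbf y\in I_j$. For each rejected column $e\in E(I_j)\setminus F_j$ there is a short circuit $\mathbf g^e$, supported in $F_j\cup\{e\}$, with $g^e_e\ne0$. Put $\alpha_e=v_e/g^e_e$, so that $|\alpha_e|\le K$. The vector

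$$\mathbf v'=\mathbf v-\sum_e\alpha_e\mathbf g^e$$

lies in $\ker A$ and is supported in $F_j$, so it belongs to $Z$. Its entries have absolute value at most $K+mK^2\le K^3$, and hence $|f(\mathbf v')|\le K^4|f|_Z$. By (5) and Lemma 3, $|f(\mathbf g^e)|\le K^2\gamma_j\|f\|$. Summing over the at most $m$ rejected columns proves (6).

Now diagonalize the quadratic form $|f|_Z^2$ in a basis $(f_i)$ of $\mathcal C$ that is orthonormal for $\|\cdot\|$:

$$\Bigl|\sum_i a_if_i\Bigr|_Z^2=\sum_i\sigma_i^2a_i^2,\qquad\sigma_i\ge0.$$

There are at most $r$ numbers $\sigma_i$. The $r+1$ open intervals $(\gamma_{j-1},\gamma_j)$ with $j-1,j\in J$ are disjoint, so one of them contains no $\sigma_i$. Fix this $j$, and write $\gamma=\gamma_{j-1}$.

Choose $\mathbf x,\mathbf y\in I_{j-1}$ with $c_{\mathbf x}(\mathbf y-\mathbf x)=\gamma$, and let $\delta=c_{\mathbf x}-c_{\mathbf y}$. Since $c_{\mathbf y}(\mathbf y-\mathbf x)\le0$, we have

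$$W_{j-1}(\delta)\ge\gamma. \tag{7}$$

The vectors of $Z$ are supported in $E(I_{j-1})$, so Lemma 3 gives $|\delta|_Z\le2K\gamma$.

Write $\delta=\delta^-+\delta^+$, where $\delta^-$ collects the components with $\sigma_i\le\gamma$. Then $\|\delta^-\|\le2r\epsilon$ by (5), and $|\delta^-|_Z\le2r\epsilon\gamma$. By (6),

$$W_{j-1}(\delta^-)\le4r\epsilon K^4\gamma=\gamma/4.$$

All components of $\delta^+$ have $\sigma_i\ge\gamma_j$, so $\gamma_j\|\delta^+\|\le|\delta^+|_Z\le2K\gamma$. By (4) and (6),

$$W_{j-1}(\delta^+)\le W_j(\delta^+)/B\le4K^5\gamma/B=\gamma/4.$$

Thus $W_{j-1}(\delta)\le\gamma/2$, contradicting (7). □

## 3. Applying the Estimate to QP1NE

To use Theorem 1 we must bound $D$. For a graph, the nullity is the number of edges outside a maximal forest. The following bound is classical, and we include the ball-growing proof of [2].

LEMMA 5. *Let $L$ be a positive even integer with $L\ge2\log_2N$. A graph with $N$ nodes and no cycle of length at most $L$ has nullity at most $(2N\log_2N)/L$.*

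*Proof.* Let $\theta=N^{2/L}$, and let $B_i$ be the ball of radius $i$ about some node. There is an $i<L/2$ with $|B_{i+1}|\le\theta|B_i|$, since otherwise $|B_{L/2}|>N$. The edges meeting $B_i$ form a tree on $B_{i+1}$, because no cycle has length at most $2i+2$. So at most $(\theta-1)|B_i|$ edges leave $B_i$. Delete them, set the tree on $B_i$ aside, and repeat with the same $\theta$. We obtain a forest after at most $(\theta-1)N$ deletions. Finally, $2^y-1\le y$ for $0\le y\le1$. □

The column matroid of a totally unimodular matrix is regular, and in particular binary. We need the following part of Seymour's theorem [17]; see also [13, Chapter 13]. If a regular matroid $M$ is not graphic, cographic or $R_{10}$, then for some $k\in\{0,1,2\}$ its elements have a partition $(X,Y)$ with

$$\operatorname{rk}X+\operatorname{rk}Y-\operatorname{rk}M\le k,\qquad|X|,|Y|\ge2^k. \tag{8}$$

LEMMA 6. *Let $\ell=\log_2(2m)$, and let $L\ge2\ell$ be even. Suppose that a regular matroid $M$ has $e\le m$ elements, nullity $\nu\ge1$, and no circuit with at most $L$ elements. Then $\nu+2\le7e\ell/L$.*

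*Proof.* We use induction on $e$. Note that $e>L$. Obtain $M'$ from $M$ by deleting the coloops and contracting all but one element of each series class. Then $M'$ is regular, has nullity $\nu$, and has a simple dual. There are four cases.

If $M'$ is graphic, so is $M$, on at most $2e$ nodes. Lemma 5 gives $\nu+2\le4e\ell/L+2\le6e\ell/L$.

If $M'$ is cographic, so is $M$. Its circuits are the minimal cuts of a connected graph with $\nu+1$ nodes and $e$ edges. Every degree exceeds $L$, so $\nu+1\le2e/L$ and $\nu+2\le3e/L$.

If $M'=R_{10}$, then $\nu+2=7\le7e/L$.

In the last case $M'$ has a partition (8). If $X$ were independent, its rank in the dual would equal the left side of the first inequality in (8), and so would be at most $k$. The dual is simple and binary, so this would give $|X|\le2^k-1$. Hence $X$, and likewise $Y$, has positive nullity. By (8), these nullities satisfy

$$\nu+2\le(\nu_X+2)+(\nu_Y+2).$$

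Replacing each element by its series class turns $X$ and $Y$ into disjoint proper subsets of $M$ with the same nullities. The induction hypothesis, applied to both restrictions, finishes the proof. □

A weaker bound holds without total unimodularity.

LEMMA 7. *If all circuit entries have absolute value at most $\kappa$, then $D\le(\kappa m/L)^2$.*

*Proof.* Let $Z$ be the space of kernel vectors on a set of columns that attains $D$, and assume $D>0$. Each circuit in $Z$ satisfies $\|\mathbf g\|_1\ge(L/\kappa)\|\mathbf g\|_\infty$. Every vector of $Z$ is a nonnegative combination of circuits that conform to it in sign, so it satisfies the same inequality.

The orthogonal projection $\Pi$ onto $Z$ has trace $D$, so $\Pi_{ii}\ge D/m$ for some $i$. Its $i$th column has maximum norm at least $\Pi_{ii}$ and Euclidean norm $\sqrt{\Pi_{ii}}$. Hence $(L/\kappa)\Pi_{ii}\le\sqrt{m\Pi_{ii}}$, which gives the claim. □

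THEOREM 2. *Fix $r$ and $a$. Let $V$ be the number of vertices of the image of (2) under an affine map to $\mathbb R^r$.*

(a) *If $P$ is unimodular and $u_i\le m^a$ for all $i$, then $V\le2^{O(\sqrt m\log^{3/2}m)}$.*

(b) *If $A$ is the incidence matrix of a directed graph with $N$ nodes, $\mathbf b$ and $\mathbf u$ are integral, and $m,u_i\le N^a$, then $V\le2^{O(\sqrt N\log^{3/2}N)}$. The same bound holds for the $N\times N$ assignment polytope.*

(c) *If $\mathbf u$ and the vertices of $P$ are integral, all circuit entries have absolute value at most $\kappa$, and $\kappa,u_i\le m^a$, then $V\le2^{O((\kappa m)^{2/3}\log m)}$.*

*Proof.* Theorem 1 gives $\log V=O((L+D)\log K)$. A unimodular polytope has integral vertices, and its circuits have entries $0,\pm1$ [16].

For (a), let $L$ be an even integer of order $\sqrt{m\log m}$. For large $m$, Lemma 6 gives $D=O(L)$, and $\log K=O(\log m)$.

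For (b), the circuits correspond to cycles of the underlying undirected graph. Use Lemma 5 in the same way, with $L$ of order $\sqrt{N\log N}$. The assignment polytope is the case of $2N$ nodes and $N^2$ arcs.

For (c), use Lemma 7 with $L=\lceil(\kappa m)^{2/3}\rceil$. □

We now return to QP1NE. By a *side constraint* we mean an arbitrary linear inequality imposed in addition to (2). The sizes of the coefficients of $w$, $z$ and the side constraints are not restricted.

THEOREM 3. *Fix $a$ and $s$. Consider (1) over a unimodular polytope with $u_i\le m^a$, subject to $s$ side constraints.*

(a) *The function $w$ takes at most $2^{O(\sqrt m\log^{3/2}m)}$ values at local minimizers. If it takes at least $2^n$ such values, or if there are at least $2^n$ strict local minimizers, then $m=\Omega(n^2/\log^3n)$.*

(b) *For rational data, the problem can be solved exactly in time $2^{O(\sqrt m\log^{3/2}m)}$ times a polynomial in the input length.*

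*For the network and assignment polytopes of Theorem 2(b), the same statements hold with $N$ in place of $m$.*

*Proof.* Let $\pi$ consist of $w$, $z$ and the left sides of the side constraints, and let $Q=\pi(P)$ have $V$ vertices. The image $Q'$ of the feasible region is the intersection of $Q$ with $s$ halfspaces. A vertex of $Q'$ is determined by the side constraints tight at it and by the smallest face of $Q$ containing it. That face has dimension at most $s$, so its affine hull is spanned by at most $s+1$ vertices. Thus $Q'$ has at most $2^sV^{s+1}$ vertices, and so does its projection to the $(w,z)$ plane.

Let $\hat{\mathbf x}$ be a local minimizer, and put $f=z-2w(\hat{\mathbf x})w$. For feasible $\mathbf x$ near $\hat{\mathbf x}$, local optimality says that

$$f(\mathbf x)-f(\hat{\mathbf x})\ge(w(\mathbf x)-w(\hat{\mathbf x}))^2.$$

By convexity, $\hat{\mathbf x}$ minimizes $f$ over the feasible region, and every other minimizer of $f$ has the same values of $w$ and $z$. So $\hat{\mathbf x}$ maps to a vertex of the planar projection. Distinct strict local minimizers have distinct images, since otherwise the objective would be constant on the segment joining them. Theorem 2 now gives the bound in (a). The inequality $n=O(\sqrt m\log^{3/2}m)$ then gives $m=\Omega(n^2/\log^3n)$.

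For (b), maintain a list of vertices of $Q$ and compute inequalities describing their convex hull. In fixed dimension this takes time polynomial in the size of the list. Test each inequality by linear programming over $P$, breaking ties lexicographically in the coordinates of $\pi$. Either all the inequalities are valid and the list is complete, or a new vertex is found. Each listed point is the image of a vertex of $P$, so it has polynomial length. After at most $V$ rounds we know $Q$. We then enumerate the vertices of $Q'$, choose the best, and find a preimage by linear programming. □

## 4. Transforming CLIQUE to Unimodular QP1NE

We now check that the square root in Theorems 2(a) and 3 cannot be lowered for unimodular polytopes in general. The example is that of [14], with its variables doubled as in [9]. We use base 5 in place of 4, which shortens the verification.

THEOREM 4. *For each $n\ge2$ there is an instance of (1) over a unimodular polytope, with $m=2n^2$ and all $u_i=1$, that has exactly $2^n$ global minimizers, all with different values of $w$. Moreover, under the exponential time hypothesis, (1) over unimodular polytopes with $u_i\le1$ cannot be solved in time $2^{o(\sqrt m)}$ times a polynomial in the input length.*

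*Proof.* Take variables $p_i,q_i$ for $1\le i\le n$ and $\alpha_{ij},\beta_{ij}$ for ordered pairs $i\ne j$. All lie in $[0,1]$, and they satisfy

$$p_i-q_j=\alpha_{ij}-\beta_{ij}.$$

The matrix is a transposed incidence matrix with signed unit columns appended, so it is totally unimodular. Put

$$\xi_i=\frac{p_i+1-q_i}2,\qquad\eta_{ij}=\frac{\alpha_{ij}+\alpha_{ji}}2 .$$

These quantities obey the constraints of [14], namely $0\le\xi_i\le1$ and $\eta_{ij}\ge\max(0,\xi_i+\xi_j-1)$. Let

$$w=\sum_i5^i\xi_i,\qquad z=\sum_i5^{2i}\xi_i+2\sum_{i<j}5^{i+j}\eta_{ij}.$$

The two lower bounds on $\eta_{ij}$ give

$$\xi_i\xi_j-\eta_{ij}\le\min(\xi_j,1-\xi_j)\le2\xi_j(1-\xi_j).$$

Since $5^j-4\sum_{i=1}^{j-1}5^i=5$, it follows that

$$z-w^2\ge\sum_j5^{j+1}\xi_j(1-\xi_j)\ge\sum_j\min(\xi_j,1-\xi_j). \tag{9}$$

So the objective is nonnegative, and it vanishes exactly when $\xi$ is binary and $\eta_{ij}=\xi_i\xi_j$. Each binary $\xi$ arises in this way from exactly one feasible point, namely

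$$p_i=\xi_i,\quad q_i=1-\xi_i,\quad\alpha_{ij}=\xi_i\xi_j,\quad\beta_{ij}=(1-\xi_i)(1-\xi_j).$$

This proves the first statement.

Now take a graph on $n$ nodes with clique number $\omega$. Give $\alpha_{ij}$ the upper bound zero whenever $i$ and $j$ are not adjacent, and minimize $z-\sum_j\xi_j-w^2$. At any feasible point the set $C=\{j:\xi_j>1/2\}$ is a clique, and by (9) the objective is at least $-|C|$. A maximum clique gives the value $-\omega$, which is therefore the optimum. The exponential time hypothesis excludes a $2^{o(n)}$ algorithm for CLIQUE [11]. □

Neither total unimodularity nor the bound on $\mathbf u$ can be dropped from Theorem 3(a). To see this, we use the folding idea of [3], [4]. Let $d_j=2^{n-j}$, and impose $|t_{j-1}-d_j|\le t_j\le d_j$ for $1\le j\le n$. With $w=t_0$ and $z=t_n+\sum_j(2d_jt_{j-1}-d_j^2)$, we have

$$z-w^2=t_n(1-t_n)+\sum_j\bigl(t_j^2-(t_{j-1}-d_j)^2\bigr)\ge0.$$

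Equality is attainable for each integer $w\in[0,2^n]$, although the system has size $O(n)$.

In the variables $t_j/d_j$, this system lies in the unit cube and has coefficients $0,\pm1,\pm2$. Alternatively, write $t_j=p_j-q_j$ with $p_j,q_j\in[-2^n,2^n]$, and impose

$$p_j\ge\max(p_{j-1}-d_j,\ q_{j-1}),\qquad q_j\le\min(p_{j-1}-d_j,\ q_{j-1}),\qquad p_j-q_j\le d_j.$$

These are difference constraints. After a translation and the addition of slack variables, they give a unimodular polytope with $m=O(n)$ and $u_i=O(2^n)$.

## 5. Conclusion

The quadratic size of the Pardalos–Vavasis construction is necessary, up to logarithmic factors, for unimodular polytopes with polynomially bounded variables. For this class, the largest number of strict local minima of QP1NE is $2^{m^{1/2+o(1)}}$. Under the exponential time hypothesis the best running time has the same form, apart from a polynomial factor in the input length.

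Several gaps remain. The upper and lower exponents differ by a factor $\log^{3/2}m$, and for bounded circuit entries we do not know whether $m^{2/3}$ in Theorem 2(c) can be lowered to $\sqrt m$. The most interesting case is the assignment polytope, since our matching example is a cut problem and does not apply to it. We conjecture that planar projections of the assignment polytope have only quasipolynomially many vertices.
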